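# The Price of an Unknown Source in Active Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active two-sample problem of Hsu and Shekhar, a tester repeatedly chooses one of $K$ sources and observes a pair of samples from it. It must reject, at level $\alpha$, the hypothesis that every source has two equal distributions. We determine the minimax expected stopping time, up to universal constants, when the alphabet has $d$ letters and some source has total variation distance at least $D$. The result covers all $K$ and $d$, all $\alpha\le1/4$, and all $D$ below a universal constant.

The rate contains the single-source cost and the cost of $K$ constant-confidence checks. It also contains a third part, caused by *decoys*: sources that look like the informative one on a short sample but yield evidence much more slowly. As a consequence, when $\log(1/\alpha)\ge K^3$, not knowing the informative source costs a worst-case factor
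$$\Theta\Big(1+\sqrt{K/\log\log(1/\alpha)}\Big).$$
The lower bound applies to every test, even one that knows a sub-optimality gap. The matching upper bound is attained by a betting test that needs no gap. We also obtain the minimax rate for small Wasserstein distances on $[0,1]^p$, $p\ge3$, up to constants depending on $p$.

## I. Introduction

Since Chernoff [1], the benefit of choosing experiments adaptively has mostly been measured by fixing the distributions and letting the error probability vanish. In that limit, finding the best experiment is a lower-order cost. Hsu and Shekhar [2] brought this question to nonparametric two-sample testing by combining the betting test of [3] with $\epsilon$-greedy source selection. They bound the expected stopping time by a single-source term plus an exploration cost, assuming a known lower bound on the gap between the two largest distances. Sandoval, Waudby-Smith and Jordan [4] obtained the exact leading constant as $\alpha\to0$ for bets on a fixed finite family of e-values. They left the case of an unknown witness function for future work. For arms described by scalar means, nonasymptotic bounds that match up to logarithmic factors appear in [5].

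We ask how small the cost of source selection can be when the witness must be learned, with all parameters allowed to vary together. For one source and total variation distance, this is closeness testing. Its sample complexity was found in [6] at constant confidence and in [7] at every confidence level, and sequential versions are studied in [8]. For $K$ sources, a natural guess is that one checks each source at constant confidence and then tests the winner at high confidence, so that the two costs add.

Our main result shows that this guess is false and gives the correct rate. For example, let the distance be a small constant and let $d\asymp\log(1/\alpha)=K^4$ with $K\ge2$. The guess is of order $K^4$, whereas the minimax time is of order $K^{9/2}/\sqrt{\log K}$. An active test can stay within a constant factor of the single-source optimum on all alphabets only when $\alpha$ is *doubly* exponentially small in $K$.

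The obstruction is that a short sample sees a difference between two distributions only through repeated letters. A large difference spread over many rare letters can produce the same repetitions as a small difference on fewer, more frequent letters. Both sources violate the null, but only the first repays a long run of sampling. The tester must therefore forecast how fast a source will yield evidence later. We determine how far ahead such a forecast can see.

Several earlier ideas enter the proofs. Hiding a good arm among arms that stop improving is the idea behind the $\sqrt K$ lower bound of Blum and Ravichandran [9] for improving bandits. Their learner sees only a reward curve, while ours sees the raw data, and this changes the answer. Our screening statistic reweights the statistic of [6] by a Good–Toulmin extrapolation [10], [11]. The lower bound uses random signs [12], masking by frequent letters [6], [13], and moment matching [14]. Moment matching also underlies the bounds for tolerant testing in [15]. A decoy, however, must be slow to reject as well as close in distance, and we need the sharp logarithm.

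To our knowledge, these are the first matching bounds for the problem of [2] that hold jointly in the number of sources, the alphabet size, the distance and the level.

## II. Problem Formulation

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $x\wedge y=\min\{x,y\}$ and $\operatorname{Log}x=\log(e+x)$. Throughout, $\alpha\le1/4$ and
$$b=\log(1/\alpha).$$

### A. Statistical model and hypotheses

Source $k\in[K]$ is an unknown pair $(P_k,Q_k)$ of distributions on $\mathcal X$. Each query to it returns a fresh pair $(X,Y)\sim P_k\times Q_k$. The null $H_0$ states that $P_k=Q_k$ for all $k$.

### B. Metric for distance measure

For a class $\mathcal G$ of functions into $[-1/2,1/2]$, let
$$D_{\mathcal G}(P,Q)=\sup_{g\in\mathcal G}\int g\,d(P-Q),\qquad D^*=\max_kD_{\mathcal G}(P_k,Q_k).$$
Except in Theorem 2, $\mathcal X=[d]$ with $d\ge2$, and $\mathcal G$ contains all such functions. Then $D_{\mathcal G}$ is the total variation distance $\mathrm{TV}$.

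### C. Source selection, stopping time, and performance measure

**Definition 1.** An *active test* chooses the source at each time from the past observations and an independent random seed. It rejects at a stopping time $\tau$. It has *level $\alpha$* if $\mathbb P(\tau<\infty)\le\alpha$ for every configuration in $H_0$. The minimax expected stopping time is
$$T_K=\inf_{\text{level-}\alpha\text{ tests}}\ \sup_{D^*\ge D}\mathbb E[\tau].$$

## III. Oracle Test

An oracle that knows all the distributions can sample the best source and bet the fraction $D/2$ on its witness. Its expected log-gain is at least $D^2/4$ per step, so it stops in expected time $O(b/D^2)$.

A weaker oracle knows only which source to sample. Put
$$M=\frac d{D^2},\qquad t_0(b)=\frac{b+\sqrt{db}}{D^2}+(bM^2)^{1/3}.$$
This is the closeness-testing rate of [7]. The case $K=1$ of Theorem 1 below gives $T_1\asymp t_0(b)$ for small $D$.

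To compare sources, we use a divergence at *resolution* $m>0$ and an associated time:
$$\Delta_m(P,Q)=\sum_x\frac{(P(x)-Q(x))^2}{P(x)+Q(x)+1/m},\qquad \Psi(m)=M\Big(\frac bm+\sqrt{\frac bm}\Big).$$
Cauchy–Schwarz gives $\Delta_m\ge4\,\mathrm{TV}^2/(2+d/m)$. Hence
$$\mathrm{TV}(P,Q)\ge D\quad\Longrightarrow\quad\Delta_m\ge(m\wedge d)/M.\tag{1}$$

Informally, a source known only to satisfy the right side of (1) may take time $\Psi(m)$ to reject. The weaker oracle can use $m=d$. An active test with total budget $n$ can certify (1) only up to a resolution of order
$$m_*(n)=\frac nK\operatorname{Log}\frac n{KM^{2/3}}.$$
Solving $n\asymp\Psi(m_*(n))$ gives the new part of the rate.

## IV. Main Results

Define
$$B_1=\Big(\frac{KbM^2}{\operatorname{Log}(b/K^2)}\Big)^{1/3},\qquad B_2=\Big(\frac{KbM}{\operatorname{Log}\big(b/(KM^{1/3})\big)}\Big)^{1/2},\qquad B=\max\{B_1,B_2\},$$
and
$$\Phi=\Phi(d,D,b)=t_0(b)+K\,t_0(1)+B.\tag{2}$$

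### A. The proposed test

A *batch of size $S$* from a source consists of independent $\mathrm{Poi}(S)$ numbers of samples from $P$ and from $Q$. It costs at most $2S$ queries in expectation. Its letter counts $I_x\sim\mathrm{Poi}(SP(x))$ and $J_x\sim\mathrm{Poi}(SQ(x))$ are independent. Put $N_x=I_x+J_x$. For an extrapolation factor $\ell\ge1$, the screening statistic is
$$Z=\sum_{x:N_x\ge2}\frac{(I_x-J_x)^2-N_x}{N_x-1}\,(1-h_{N_x-1}),\qquad h_j=\frac{j!\,(-\ell)^j}{(2j+1)!}.\tag{3}$$

An *attempt* with inputs $(d,D,b)$ has three steps. Its tuning parameters are given in Appendix A.

1. **Screen.** A source *passes* a fresh batch of size $S$ if $Z\ge S\kappa/14$. Use median elimination [16] to select a source whose passing probability is nearly the largest.
2. **Predict.** From a fresh batch of size $n$ of that source, form
$$g(x)=\frac{I_x-J_x}{2(N_x+n/m')}\in[-1/2,1/2].\tag{4}$$
3. **Bet.** For each of $n$ fresh pairs from that source, multiply the attempt's stake by $1+\lambda(g(X)-g(Y))$.

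The test starts with wealth $1$. Attempt $i=1,2,\dots$ receives the initial stake $1/(i(i+1))$ and uses $b_i=b+\log(i(i+1))$ in place of $b$. The rest of the wealth is held aside during that attempt. The test rejects when the total wealth reaches $1/\alpha$. If $D$ is unknown, attempt $i$ uses $D=2^{-i}$.

### B. Main theorems

Three lemmas carry the argument. The first shows that $S$ samples can estimate the divergence at resolution $\ell S$, at a variance cost exponential in $\ell$.

**Lemma 1 (Extrapolation).** For $S,\ell\ge1$,
$$\tfrac17S\Delta_{\ell S}\le\mathbb EZ\le4S\Delta_{\ell S},\qquad \operatorname{Var}Z\le126\,e^{2\ell}\big((d\wedge S)+\mathbb EZ\big).$$

The second turns a lower bound on this divergence into wealth.

**Lemma 2 (Betting).** There is a universal $C_0\ge1$ with the following property. Let $n$ be an integer and $0<m'\le n$. Suppose that
$$\Delta_{m'}\ge\frac{m'\wedge d}{112M}\qquad\text{and}\qquad n\ge C_0\Psi(m'\wedge d).$$
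Then steps 2 and 3, with $\lambda=10^{-7}(1\wedge n/M)$, multiply the stake by at least $e^b$ with probability at least $63/64$.

The third shows that no method can extrapolate much further. From now on, $D_0=10^{-4}$.

**Lemma 3 (Decoys).** There are universal $C_3,c_3,c_4>0$ with the following property. Let $D\le D_0$, $S\ge2400$ and
$$\ell=\lceil C_3\operatorname{Log}(S/M^{2/3})\rceil,\qquad m=30\ell S\le c_3d.$$
Then there are priors $\Pi_{\rm tar}$ and $\Pi_{\rm dec}$ on sources such that:

1. $\mathrm{TV}\ge D$ with $\Pi_{\rm tar}$-probability at least $0.98$, and $\mathrm{TV}\le D/2$ almost surely under $\Pi_{\rm dec}$.
2. The laws of $\lfloor S/4\rfloor$ pairs under the two priors are within $0.1$ in total variation.
3. If $b\ge12K$ and the $K$ sources are drawn independently from $\Pi_{\rm dec}$, every level-$\alpha$ test has $\mathbb P(\tau\le c_4\Psi(m))\le0.3$.

**Theorem 1 (Total variation).** Let $K\ge1$, $d\ge2$ and $\alpha\le1/4$.

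- **Lower bound.** Let $0<D\le D_0$. For every level-$\alpha$ active test, there is a configuration with one source at distance at least $D$, all others at distance at most $D/2$, and $\mathbb E[\tau]\gtrsim\Phi(d,D,b)$.
- **Upper bound.** For every $D\in(0,1]$, the proposed test has level $\alpha$ and satisfies $\mathbb E[\tau]\lesssim\Phi(d,D,b)$ whenever $D^*\ge D$.
- **Unknown distance.** The version that does not use $D$ has level $\alpha$. Under every alternative it satisfies $\mathbb E[\tau]\lesssim\Phi\big(d,D^*,b+\log\log(e/D^*)\big)$, and so it has power one.

In particular, $T_K\asymp\Phi(d,D,b)$ for $D\le D_0$.

The hard configurations have sub-optimality gap at least $D/2$. Knowing such a gap, as assumed in [2], therefore does not improve the rate.

**Corollary 1 (Price of an unknown source).** For all $K\ge1$ and $\alpha\le1/4$,
$$\sup_{d\ge2,\ 0<D\le D_0}\frac{T_K}{T_1}\ \asymp\ 1+\frac K{b^{1/3}}+\sqrt{\frac K{\operatorname{Log}(b^{2/3}/K)}}.\tag{5}$$
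This order is attained at $D=D_0$ and $d=\lceil b\rceil$, where both oracles of Section III stop in time $O(b)$. Moreover:

- If $b\ge K^3$, the ratio is of order $1+\sqrt{K/\log\log(1/\alpha)}$.
- For a universal $C$, we have $T_K\le Ct_0(b)+e^{CK}t_0(1)$ for all $d$, $\alpha\le 1/4$ and $D\le D_0$. Conversely, for any fixed $C$, a bound $T_K\le Ct_0(b)+f(K)t_0(1)$ over this range forces $f(K)\ge e^{cK}$ for large $K$, with $c=c(C)>0$.

Thus an additive, $\alpha$-independent exploration cost, measured in constant-confidence tests, must be exponential in $K$. This does not contradict [2], whose exploration time also depends on the regret constant of the function class.

**Remark 1 (Gain of adaptivity).** Running $K$ single-source tests of level $\alpha/K$ in rotation takes time $O(Kt_0(b+\log K))$. In the example of Corollary 1 with $b\ge K^3$, adaptive selection therefore improves on this passive scheme by a factor of at most $O(\sqrt{K\log\log(1/\alpha)})$.

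Decoys also matter for a fixed infinite-dimensional class.

**Theorem 2 (Wasserstein distance).** Let $\mathcal X=[0,1]^p$ with the maximum norm and $p\ge3$. Let $\mathcal G$ consist of the $1$-Lipschitz functions into $[-1/2,1/2]$. Let $K\ge1$, $\alpha\le1/4$ and $0<D\le D_0/2$, and define $B$ using $M=D^{-p}$. Then, up to constants depending only on $p$,
$$T_K\asymp\frac b{D^2}+(b^{1/3}+K)M^{2/3}+B.$$

For $p\ge4$, fixed $K$ and $\alpha$, and all sufficiently small $D$, the ratio $T_K/T_1$ is therefore of order $1+K/b^{1/3}+(K/\operatorname{Log}(b/K^2))^{1/3}$.

## V. Conclusion

We determined the minimax stopping time of active two-sample testing for small total variation distances, and for small Wasserstein distances in dimension at least three. Finding a source that violates the null can be much easier than finding one that is worth sampling. The difference is governed by a logarithmic limit on extrapolation. We have not optimized the constants. Sharp constants, and the corresponding rates for kernel distances, are not addressed here.

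## VI. Appendix

Appendix A specifies the test, and Appendix B sets up the hard instances. Appendices C–F prove the results of Section IV. Appendix G contains two standard facts and two technical lemmas.

### A. Proposed test

Let $2\le C_1\le C_2$ be large universal constants, chosen in this order. An attempt uses
$$S=\frac{C_1\Phi}K,\qquad \ell_0=1+\frac12\log\frac{\Phi}{KM^{2/3}},\qquad m=\max\{S,\ d\wedge\ell_0S\},\qquad \ell=\frac mS,$$
$$\kappa=\frac{m\wedge d}M,\qquad n=\lceil C_2\Phi\rceil,\qquad m'=m\wedge n,$$
with $\lambda$ as in Lemma 2. Median elimination is run with accuracy $1/3$ and failure probability $1/64$. Since $\Phi\ge KM^{2/3}$, we have $S\ge1$ and $1\le\ell\le\ell_0$.

**Lemma 4.** Let $D\le1$. An attempt takes $O(\Phi)$ queries in expectation. If $D^*\ge D$, it multiplies its stake by at least $e^b$ with probability at least $31/32$.

*Proof.* Screening uses $O(K)$ batches, so the expected cost is $O(KS+n)=O(\Phi)$.

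Put $V=e^{2\ell}\sqrt{d\wedge S}$. We claim that $S\kappa\ge C_1e^{-2}V$. If $S<d$, then $\kappa\ge S/M$, and
$$\frac{(S\kappa)^2}S\ge\frac{S^3}{M^2}=C_1^3\Big(\frac\Phi{KM^{2/3}}\Big)^3\ge C_1^2e^{4\ell-4}.$$
If $S\ge d$, then $\ell=1$, $\kappa=D^2$ and $S\ge C_1\sqrt d/D^2$. This proves the claim.

Lemma 1 gives $\operatorname{Var}Z\le126(V^2+V\,\mathbb EZ)$. A source with $\mathrm{TV}\ge D$ has $\mathbb EZ\ge S\kappa/7$, by (1). A source with $\Delta_m\le\kappa/112$ has $\mathbb EZ\le S\kappa/28$. For large $C_1$, Chebyshev's inequality shows that the first passes with probability at least $3/4$ and the second with probability at most $1/4$. So, with probability at least $63/64$, the selected source has $\Delta_m>\kappa/112$.

On this event, $\Delta_{m'}\ge(m'\wedge d)/(112M)$. This is immediate if $m\le n$. If $m>n\ge S$, then $m\le d$, and we use $\Delta_n\ge(n/m)\Delta_m$.

Finally, $\ell_0S\ge m_*(\Phi)\ge m_*(B)$ and $n\ge t_0(b)$. Since $\Psi$ is decreasing, Lemma 8 gives
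$$\Psi(m'\wedge d)\le\max\{\Psi(d),\ \Psi(m_*(B)),\ \Psi(t_0(b))\}\lesssim\Phi.$$
For large $C_2$, Lemma 2 applies. ∎

### B. Hard instances

Group the letters into *cells* $\{(x,+),(x,-)\}$, leaving one letter unused if $d$ is odd. Cell $x$ has parameters $y_x,z_x\ge0$ and an independent uniform sign $\sigma_x$. Set
$$a_x^\pm=\tfrac12(\sqrt{y_x}\pm\sigma_x\sqrt{z_x})^2,\qquad\Lambda=\sum_x(y_x+z_x),$$
$$P(x,\pm)=\frac{a_x^\pm}\Lambda,\qquad Q(x,\pm)=\frac{y_x+z_x}{2\Lambda}.$$
Call a cell *active* if $y_xz_x>0$. Put $w_x=4y_xz_x/((y_x+z_x)\Lambda)$ on active cells and $w_x=0$ elsewhere. By Cauchy–Schwarz,
$$\mathrm{TV}(P,Q)=\sum_x\frac{\sqrt{y_xz_x}}\Lambda\le\frac12\Big(\sum_xw_x\Big)^{1/2},\qquad w_x\le\frac{4z_x}\Lambda.\tag{6}$$

**Lemma 5 (Random signs).** Fix parameters with at most $R$ active cells and all $w_x\le w$. The likelihood ratio of $n$ pairs under the sign mixture, relative to the null source $(Q,Q)$, has second moment at most $\cosh(nw)^R$.

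*Proof.* With an independent copy $\sigma'$ of the signs, the second moment equals
$$\mathbb E\Big(1+\sum_x\sigma_x\sigma_x'w_x\Big)^n.$$
The base is nonnegative, so this is at most $\mathbb E\exp(n\sum_x\sigma_x\sigma'_xw_x)=\prod_x\cosh(nw_x)$. ∎

We will combine this with $\log\cosh t\le\min\{t,t^2/2\}$.

Now let $D\le D_0$, $q=\lfloor d/2\rfloor-1$ and $2400\le S\le q$. In particular, $q\ge d/4$. Put
$$y_0=S/q,\qquad z_0=(D/D_0)^2y_0\le y_0\le1.$$
Let $\mu_0,\mu_1$ be finitely supported probability measures on $[0,\infty)$ with
$$\mu_1(\{y_0\})\ge\tfrac12,\qquad\int y\,d(\mu_0+\mu_1)\le13y_0.\tag{7}$$

For $i\in\{0,1\}$, define a prior $\Pi_i$ as follows. One cell has parameters $(S,0)$, so that $\Lambda\ge S$. Each of the other $q$ cells independently takes one of three forms, with probability $1/3$ each:

- $(y,z_0)$ with $y\sim\mu_i$;
- $(y,0)$ with $y\sim\mu_{1-i}$;
- $(y,0)$, where $y\sim\mathrm{Exp}(1)$ with probability $y_0$ and $y=0$ otherwise.

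The second form makes the law of $y$ the same under both priors. The third form supplies the masking letters.

Let $\nu_i$ be the law, under $\Pi_i$, of conditionally independent $\mathrm{Poi}(a_x^\pm)$ counts. Let $F(y,z)$ be the law on $\mathbb N_0^2$ of the two counts of one cell, averaged over its sign. Define
$$H(y)=F(y,z_0)-F(y,0),\qquad\|f\|^2=\sum_{j,k\ge0}2^{2(j+k)+1}|f_{jk}|^2.$$

**Lemma 6 (Masked priors).**

(a) $\Pi_1(\mathrm{TV}\ge D)\ge0.98$.

(b) From the counts one can either produce $\lfloor S/4\rfloor$ pairs or declare failure. Given the source, failure has probability at most $0.002$. Given the source and success, the pairs are i.i.d. from $P\times Q$.

(c) Each coordinate of $H$ extends to an entire function, and $\|H(y)\|\le60z_0e^{3|y|}$ for $y\in\mathbb C$.

(d) If $\|\int H\,d(\mu_1-\mu_0)\|\le\varepsilon y_0z_0$, then $\log\int(d\nu_1/d\nu_0)^2d\nu_0\lesssim\varepsilon^2S^3/M^2$.

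*Proof.* (a) By (7), $\mathbb E\Lambda\le6S$, so $\Lambda\le600S$ with probability at least $0.99$. The number of cells with parameters $(y_0,z_0)$ is binomial with mean at least $q/6$. By Chebyshev's inequality, it is at least $q/12$ with probability at least $1-24/q\ge0.99$. On both events, (6) gives $\mathrm{TV}\ge D/(7200D_0)\ge D$.

(b) The total count is $\mathrm{Poi}(\Lambda)$, so it is below $S/2$ with probability at most $4/S$. Declare failure in that case. Otherwise, put the observed letters in random order. Given their number, they are i.i.d. from $P$. Use $\lfloor S/4\rfloor$ of them as samples from $P$. Replace the second coordinates of another $\lfloor S/4\rfloor$ by fair signs to obtain samples from $Q$.

(c) We have
$$F_{jk}(y,z)=e^{-y-z}\,\frac{(a^+)^j(a^-)^k+(a^-)^j(a^+)^k}{2\,j!\,k!}.$$
The numerator is a polynomial in $a^++a^-=y+z$ and $a^+a^-=(y-z)^2/4$, so $F_{jk}$ is entire. For complex $y,z$, the parallelogram law gives $|a^+|+|a^-|=|y|+|z|$. Bounding the $\ell^2$ norm by the $\ell^1$ norm yields
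$$\|F(y,z)\|\le\sqrt2\,e^{3(|y|+|z|)}.$$
Apply the Schwarz lemma on $|z|\le1$ to each finitely supported unit linear functional of $F(y,z)-F(y,0)$. This gives $\|H(y)\|\le2\sqrt2e^3z_0e^{3|y|}\le60z_0e^{3|y|}$.

(d) Let $f^{(i)}$ be the count law of one random cell under $\Pi_i$. Then
$$f^{(1)}-f^{(0)}=\tfrac13\int H\,d(\mu_1-\mu_0).$$
The third form of cell gives
$$f^{(0)}_{jk}\ge\frac{y_0}3\int_0^\infty e^{-2y}\frac{(y/2)^{j+k}}{j!\,k!}\,dy\ge\frac{y_0}3\,2^{-2(j+k)-1}.$$
Hence $\chi^2(f^{(1)}\|f^{(0)})\le\varepsilon^2y_0z_0^2/3$. The cells are independent, so the logarithm of the second moment is at most $q\varepsilon^2y_0z_0^2/3\lesssim\varepsilon^2S^3D^4/d^2$. ∎

### C. Proof of lemmas in the paper

#### 1) Proof of Lemma 1

Fix a letter with $P(x)+Q(x)>0$ and let $Z_x$ be its contribution to (3). Put
$$\rho=S(P(x)+Q(x)),\qquad\beta=\frac{P(x)-Q(x)}{P(x)+Q(x)}.$$
Given $N=N_x\sim\mathrm{Poi}(\rho)$, the difference $I_x-J_x$ is a sum of $N$ independent signs $\xi_i$ of mean $\beta$. For $N\ge2$, the fraction in (3) equals $U=\frac2{N-1}\sum_{i<j}\xi_i\xi_j$. Therefore $\mathbb E[U\mid N]=N\beta^2$, and
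$$\operatorname{Var}(U\mid N)=\frac{4}{(N-1)^2}\Big[\binom N2(1-\beta^4)+N(N-1)(N-2)(\beta^2-\beta^4)\Big]\le4+4N\beta^2.$$

*Mean.* Since $h_0=1$, we have $\mathbb E[Z_x\mid N]=\beta^2(N-Nh_{N-1})$ for all $N$, reading $Nh_{N-1}$ as $0$ at $N=0$. By (12), $\mathbb EZ_x=\beta^2\rho\,\varphi(\rho)$, where
$$\varphi(\rho)=1-\mathbb Eh_N=1-e^{-\rho}\,\frac{\sin\sqrt{\ell\rho}}{\sqrt{\ell\rho}}.$$
For $t>0$, we have $1-|\sin t|/t\ge(1\wedge t^2)/7$ and $1-(\sin t)/t\le t^2/6$. These give
$$\tfrac17(1\wedge\ell\rho)\le\varphi(\rho)\le2(1\wedge\ell\rho).$$
So $\mathbb EZ_x$ lies between $1/7$ and $4$ times $\beta^2\rho^2/(\rho+1/\ell)$. The latter quantities sum to $S\Delta_{\ell S}$.

*Variance.* Because $(2j+1)!\ge j!(j+1)!$, we have $(j+1)|h_j|\le\ell^j/j!\le e^\ell$. Hence
$$\mathbb E\operatorname{Var}(Z_x\mid N)\le16e^{2\ell}\big((1\wedge\rho)+\beta^2\rho\big),\qquad\operatorname{Var}\mathbb E[Z_x\mid N]\le2\beta^4\big(\rho+e^{2\ell}(1\wedge\rho)\big).$$
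Considering $\rho\le1$ and $\rho>1$ separately gives $\beta^2\rho\le(1\wedge\rho)+7\,\mathbb EZ_x$. Thus
$$\operatorname{Var}Z_x\le18e^{2\ell}\big(2(1\wedge\rho)+7\,\mathbb EZ_x\big).$$
Sum over the independent letters, using $\sum_x(1\wedge\rho_x)\le2(d\wedge S)$. ∎

#### 2) Proof of Lemma 2

Write $\Delta=\Delta_{m'}$ and $u=n/m'\ge1$. Put $\rho_x=n(P(x)+Q(x))$ and $\theta_x=n(P(x)-Q(x))$, so that $n\Delta=\sum_x\theta_x^2/(\rho_x+u)$. The hypotheses imply
$$n\Delta\,(1\wedge n/M)\ge C_0b/112.\tag{8}$$

For $N\sim\mathrm{Poi}(\rho)$, Jensen's inequality and $\mathbb E\frac1{(N+1)(N+2)}\le\rho^{-2}$ give
$$\mathbb E\frac1{N+1+u}\ge\frac1{2(\rho+u)},\qquad\mathbb E\frac1{(N+1+u)^2}\le u^{-2}\wedge\rho^{-2}\le\frac4{(\rho+u)^2}.$$
By (12), $\mathbb Eg(x)=\frac{\theta_x}2\,\mathbb E\frac1{N_x+1+u}$. Increasing $I_x$ or $J_x$ by one changes $g(x)$ by at most $1/(N_x+1+u)$. The Poisson Poincaré inequality therefore gives $\operatorname{Var}g(x)\le4\rho_x/(\rho_x+u)^2$.

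Let $v_1$ and $v_2$ be the first and second moments of $g(X)-g(Y)$ for a fresh pair, given $g$. Then $v_1=\sum_x\theta_xg(x)/n$ and $v_2\le2\sum_x\rho_xg(x)^2/n$. The bounds above yield
$$\mathbb Ev_1\ge\frac\Delta4,\qquad\operatorname{Var}v_1\le\frac{4\Delta}n,\qquad\mathbb Ev_2\le2\Delta+\frac8n\sum_x\frac{\rho_x^2}{(\rho_x+u)^2}.$$
Each term of the last sum is at most $1\wedge\rho_x/(4u)$. So the sum is at most $d\wedge m'\le112M\Delta$, and $\lambda\,\mathbb Ev_2\le900\cdot10^{-7}\Delta$.

By (8) and the inequalities of Chebyshev and Markov, for large $C_0$ we have
$$v_1\ge\Delta/8\qquad\text{and}\qquad\lambda v_2\le\Delta/16$$
with probability at least $1-2/192$. Condition on such a $g$.

For $|t|\le1/2$, we have $\log(1+t)\ge t-t^2$ and $|\log(1+t)|\le2|t|$. The total log-gain of the $n$ bets thus has mean at least $n\lambda v_1/2$ and variance at most $2n\lambda v_1$. It falls below $n\lambda v_1/4$ with probability at most $32/(n\lambda v_1)$. By (8), for large $C_0$ this probability is at most $1/192$ and $n\lambda v_1/4\ge b$. ∎

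#### 3) Proof of Lemma 3

Use the notation of Appendix B. Put
$$y_1=\frac1{30\ell},\qquad\eta=\frac{y_0}{y_1}=\frac mq.$$
Choose $c_3$ small enough that $S\le q$ and $\eta\le(D_0/40)^2$.

*The measures.* Let
$$\pi(u)=u(u-\eta)(1-2u)\prod_{j=1}^\ell(1-u/j^2),$$
and give each root $u$ the weight $\omega(u)=\eta/\pi'(u)$. The weights sum to zero, since the roots are simple and $\deg\pi\ge2$. We have
$$\omega(0)=-1,\qquad\omega(\eta)\ge1,\qquad|\omega(1/2)|\le7\eta,\qquad|\omega(j^2)|\le3\eta/j^4.\tag{9}$$
The third bound uses $\prod_{j\ge1}(1-1/(2j^2))\ge1/3$. The fourth uses
$$\prod_{1\le i\le\ell,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(\ell-j)!\,(\ell+j)!}{2(\ell!)^2}\ge\frac12.$$

By (9), the roots other than $0$ and $\eta$ have total absolute weight at most $11\eta$. The positive and negative parts of $\omega$ therefore have a common mass in $[1,2]$. It follows that $\sum_uu|\omega(u)|\le13\eta$.

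Let $\mu_1$ and $\mu_0$ be the normalized positive and negative parts, transported by $u\mapsto y_1u$. They satisfy (7), and $\mu_0((0,\infty))\le11\eta$.

*The priors and claim 1.* Take $\Pi_{\rm tar}=\Pi_1$. Under $\Pi_0$, the expected number of active cells is at most $11\eta q/3\le4m$. Let $\Pi_{\rm dec}$ be $\Pi_0$ conditioned on having at most $R=400m$ active cells. This event has probability at least $0.99$ and does not involve the signs.

By (6), every $w_x$ is at most
$$w:=4z_0/S\asymp1/M,$$
and every decoy has $\mathrm{TV}\le\frac12\sqrt{Rw}=20\sqrt\eta\,D/D_0\le D/2$. Together with Lemma 6(a), this proves claim 1.

*Claim 2.* The residue theorem, applied to each coordinate, gives
$$\sum_u\omega(u)H(y_1u)=\frac\eta{2\pi\mathrm i}\oint_{|u|=10\ell^2}\frac{H(y_1u)}{\pi(u)}\,du.$$
On this circle, $|\pi(u)|\ge9^\ell|u|$, and $\|H(y_1u)\|\le60z_0e^\ell$ by Lemma 6(c). Hence
$$\Big\|\int H\,d(\mu_1-\mu_0)\Big\|\le60\eta z_0e^{-\ell}=1800\,\ell e^{-\ell}\,y_0z_0.$$
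By Lemma 6(d), the logarithm of the second moment of $d\nu_1/d\nu_0$ is $O(e^{-\ell}S^3/M^2)$. For large $C_3$, it is at most $10^{-4}$, and then $\mathrm{TV}(\nu_1,\nu_0)\le0.006$. Extracting pairs by Lemma 6(b) adds at most $0.004$. Conditioning $\Pi_0$ adds at most $0.01$. This proves claim 2.

*Claim 3.* Condition on the parameters of all sources, leaving only the signs random. Let $n=c_4\Psi(m)$. For small $c_4$,
$$R\log\cosh(2nw)\le\min\{2nwR,\ 2n^2w^2R\}\le b/2.\tag{10}$$

On $\{\tau\le n\}$, let $\tau_k$ be the number of queries to source $k$, and put $j_k=\lfloor K\tau_k/n\rfloor$. Since $\sum_kj_k\le K$, there are at most $\binom{2K}K\le4^K$ possible vectors $j$.

Fix one such vector. The event that $\tau\le n$ with this vector is determined by the seed and the first $n_k=\lfloor(j_k+1)n/K\rfloor$ pairs of each source $k$. Its probability under the null $(Q_k,Q_k)_{k\le K}$ is at most $\alpha$. Also $\sum_kn_k\le2n$. By Lemma 5 and (10), the likelihood ratio of these pairs has second moment at most
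$$\prod_k\cosh(n_kw)^R\le\cosh(2nw)^R\le e^{b/2}.$$
Cauchy–Schwarz and a union bound now give
$$\mathbb P(\tau\le n)\le4^K\sqrt{\alpha e^{b/2}}=4^Ke^{-b/4}\le(4e^{-3})^K<0.3.\qquad∎$$

### D. Proof of Theorem 1

#### 1) Level and upper bounds

The total wealth satisfies
$$W_t=W_{t-1}\big(1+\lambda_t(g_t(X_t)-g_t(Y_t))\big),$$
with predictable $\lambda_t\in[0,1/2]$ and predictable $g_t$ bounded by $1/2$. During screening and prediction, $\lambda_t=0$. Under $H_0$, this is a nonnegative martingale starting at $1$. Ville's inequality gives level $\alpha$.

If attempt $i$ multiplies its stake by $e^{b_i}$, that stake alone reaches $1/\alpha$. For known $D$, we have $b_i\le2ib$. Lemmas 4 and 8(c) then give
$$\mathbb E[\tau]\lesssim\sum_{i\ge1}32^{1-i}\,i\,\Phi\lesssim\Phi.$$

For unknown $D$, put $\Phi_i=\Phi(d,2^{-i},b_i)$. Since $b_i\le b_{i+1}\le2b_i$, Lemma 8(c) gives $2\Phi_i\le\Phi_{i+1}\le8\Phi_i$. Let $i^*\ge1$ be the first index with $2^{-i^*}\le D^*$. Then
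$$\mathbb E[\tau]\lesssim\sum_{i\le i^*}\Phi_i+\sum_{i>i^*}32^{-(i-i^*)}\Phi_i\lesssim\Phi_{i^*}.$$
The claim follows from $2^{-i^*}\ge D^*/2$ and $b_{i^*}\lesssim b+\log\log(e/D^*)$.

#### 2) Lower bound: the terms $t_0(b)$ and $Kt_0(1)$

Fix a level-$\alpha$ test. Let $\bar T$ be the supremum of $\mathbb E[\tau]$ over the configurations described in the lower bound.

Consider a prior on sources that has $\mathrm{TV}\ge D$ with probability at least $0.98$, and a second prior supported on null sources. Suppose that we have data which either consist of $s$ pairs or yield $s$ pairs as in Lemma 6(b). Let $e^\chi$ bound the second moment of the likelihood ratio of these data. Then
$$\chi\le10^{-4}\ \Longrightarrow\ \bar T\gtrsim Ks,\qquad\qquad\chi\le b/2\ \Longrightarrow\ \bar T\gtrsim s.\tag{11}$$
The first implication is Lemma 7 with $n=Ks/10$. For the second, draw source $1$ from the first prior and fix the other sources to be null. Cauchy–Schwarz gives $\mathbb P(\tau\le s)\le0.002+\alpha^{1/4}\le0.71$, so $\bar T\ge0.27s$.

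First take $\lfloor d/2\rfloor$ cells with equal parameters, chosen so that $\mathrm{TV}=D$, and compare with $(Q,Q)$. Lemma 5 gives $\chi\le\min\{4sD^2,\ 24s^2D^4/d\}$. By (11),
$$\bar T\gtrsim(K\sqrt d+b+\sqrt{db})/D^2.$$

Next take $\mu_1$ and $\mu_0$ to be the point masses at $y_0$ and $0$. Then $\Pi_0$ is supported on null sources. Lemma 6(c) and the Schwarz lemma give $\|H(y_0)-H(0)\|\lesssim y_0z_0$, so $\chi\lesssim S^3/M^2$.

For $b'\in\{1,b\}$, let $x=(b'M^2)^{1/3}$ and $S=cx$, with a small universal $c$. If $2400\le S\le q$, then (11) gives $\bar T\gtrsim Kx$ when $b'=1$, and $\bar T\gtrsim x$ when $b'=b$. Otherwise $x\lesssim1$ or $d\lesssim x$. In both cases
$$x\lesssim\sqrt{x^3/d}=\sqrt{db'}/D^2,$$
so the same conclusions follow from the first construction. Altogether, $\bar T\gtrsim t_0(b)+Kt_0(1)$.

#### 3) Lower bound: the term $B$

By the previous step, we may assume $B\ge C_4(t_0(b)+Kt_0(1))$ for a large universal $C_4$. Set $S=B/K$, and define $\ell$ and $m$ as in Lemma 3. We check the hypotheses of that lemma.

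First, $S\ge C_4M^{2/3}\ge2400$.

Second, $B\ge C_4KM^{2/3}$ forces $b/K^2\ge C_4^3$ or $b/(KM^{1/3})\ge C_4^2$. In either case, $b\ge12K$.

Third, $m\asymp m_*(B)$, so Lemma 8 gives $\Psi(m)\asymp B\ge C_4\Psi(d)$. Since $\Psi(m)\le\max\{1,d/m\}\Psi(d)$, a large $C_4$ ensures $m\le c_3d$.

Apply Lemma 7 to the priors of Lemma 3, with $s=\lfloor S/4\rfloor$ and $n=\min\{c_4\Psi(m),Ks/10\}$. This gives $\bar T\ge0.4n\gtrsim B$. ∎

### E. Proof of Corollary 1

For $K=1$, we have $B\le t_0(b)$, so $T_1\asymp t_0(b)$. Put $\ell_*=\operatorname{Log}(b^{2/3}/K)$. We bound each part of $\Phi/t_0(b)$.

Termwise, $t_0(b)\ge b^{1/3}t_0(1)$. This bounds $Kt_0(1)/t_0(b)$ by $K/b^{1/3}$.

Let $x=M/b$. By (13), the logarithm in $B_2$ is at least $\ell_*/\max\{1,x^{1/3}\}$. Hence
$$B_2\le\sqrt{K/\ell_*}\;b\max\{1,x^{2/3}\}\le\sqrt{K/\ell_*}\;t_0(b).$$

Also $B_1/t_0(b)\le(K/\operatorname{Log}(b/K^2))^{1/3}$. If $b\ge K^3$, this is at most $(K/\ell_*)^{1/3}\le1+\sqrt{K/\ell_*}$. If $b<K^3$, then $\ell_*\le\operatorname{Log}K\lesssim K^{1/3}$, so it is at most $K^{1/3}\lesssim\sqrt{K/\ell_*}$. This proves the upper bound in (5).

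For $D=D_0$ and $d=\lceil b\rceil$, we have
$$t_0(b)\asymp b,\qquad t_0(1)\asymp b^{2/3},\qquad B_2\asymp b\sqrt{K/\ell_*}.$$
This proves the lower bound in (5). When $b\ge K^3$, we have $K/b^{1/3}\le1$ and $\ell_*\asymp\log b$, which gives the first bullet.

For the second bullet, (5) is $O(1)$ when $b\ge e^{3K}$. For smaller $b$, it gives $T_K\lesssim Kt_0(b)\le Ke^{3K}t_0(1)$.

Conversely, take $b=e^{\varepsilon K}$ in the example above. For $K\ge1/\varepsilon$, we get $T_K\gtrsim b/\sqrt\varepsilon$. Choose $\varepsilon=\varepsilon(C)$ so small that $T_K\ge2Ct_0(b)$. Then $f(K)\ge T_K/(2t_0(1))\gtrsim e^{\varepsilon K/3}$. ∎

### F. Proof of Theorem 2

Constants in this proof may depend on $p$. Let $\Phi_W$ be the claimed rate.

*Lower bound.* Take a grid of $d=\lfloor D_0/D\rfloor^p$ points at mutual distances at least $D/D_0$. Any function on the grid with values $\pm D/(2D_0)$ extends to a member of $\mathcal G$. So distributions on the grid with $\mathrm{TV}\ge D_0$ have $D_{\mathcal G}\ge D$. Since $d/D_0^2\asymp M$, Theorem 1 and Lemma 8(c) give every term except $b/D^2$. That term follows from Theorem 1 applied to two points at distance $1$.

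*Upper bound.* Let $J=\lceil\log_2(2/D)\rceil$. Let $\mathrm{TV}_j$ be the distance after quantization to the $d_j=2^{jp}$ dyadic cubes of side $2^{-j}$. Approximate a Lipschitz function by its values at the cube centres and telescope over the levels. This gives
$$D_{\mathcal G}\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathrm{TV}_j.$$
Put $\gamma_j=2^{-\min\{j,J-j\}/8}$, so that $\sum_j\gamma_j\le25$. If $D_{\mathcal G}\ge D$, then some level has
$$\mathrm{TV}_j\ge D_j:=2^jD\gamma_j/50.$$
All the $D_j$ are at most $1$.

In round $i$, run one attempt on the quantized data for each $j\le J$. Give it the stake $\gamma_j/(25i(i+1))$ and the inputs
$$\big(d_j,\ D_j,\ b+\log(25i(i+1)/\gamma_j)\big).$$
The stakes sum to at most $1$, so the test has level $\alpha$. When $D^*\ge D$, each round rejects with conditional probability at least $31/32$. The third input is $O(ib/\gamma_j)$. By Lemmas 4 and 8(c), round $i$ has expected cost
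$$O\Big(i\sum_j\gamma_j^{-3}\,\Phi(d_j,2^jD,b)\Big).$$
It therefore suffices to prove $\Phi(d_j,2^jD,b)\lesssim\gamma_j^4\Phi_W$.

The value of $M$ at level $j$ is $M_j=2^{j(p-2)}/D^2\lesssim2^{-(J-j)}M$. By Lemma 8(c), the terms $(bM_j^2)^{1/3}$, $KM_j^{2/3}$ and $B(M_j)$ are $O(2^{-(J-j)/2}\Phi_W)$. For the other terms, let $b'\in\{1,b\}$. Then
$$\frac{b'+\sqrt{d_jb'}}{(2^jD)^2}\lesssim2^{-j/2}\Big(\frac{b'}{D^2}+\sqrt{b'}\,D^{-(p+1)/2}\Big)\lesssim2^{-j/2}\Big(\frac{b'}{D^2}+(b'M^2)^{1/3}\Big).$$
The last step uses $\sqrt{b'}D^{-(p+1)/2}=(b'/D^2)^{1/4}\big((b'M^2)^{1/3}\big)^{3/4}$. Since $p\ge3$, we have $D^{-2}\le M^{2/3}$. So these terms contribute $O(2^{-j/2}\Phi_W)$, including the factor $K$ when $b'=1$. ∎

### G. Technical lemmas

We use two standard facts.

*Poisson identities.* For $N\sim\mathrm{Poi}(\rho)$ and bounded $f$,
$$\mathbb E[Nf(N)]=\rho\,\mathbb Ef(N+1),\qquad\operatorname{Var}f(N)\le\rho\,\mathbb E\big(f(N+1)-f(N)\big)^2.\tag{12}$$
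The second is the Poisson Poincaré inequality. For a function of independent Poisson variables, its right side is summed over the coordinates.

*Median elimination* [16]. Given $K$ arms with rewards in $[0,1]$ and $\varepsilon,\delta\in(0,1)$, this algorithm makes $O(K\varepsilon^{-2}\log(2/\delta))$ pulls. With probability at least $1-\delta$, it returns an arm whose mean is within $\varepsilon$ of the largest.

**Lemma 7 (Hiding a source).** Let $\Pi$ and $\Pi'$ be priors on sources, with $\Pi(\mathrm{TV}\ge D)\ge0.9$ and $\Pi'(\mathrm{TV}\le D/2)=1$. Suppose that their laws of $s\ge1$ pairs are within $0.1$ in total variation. Let $n\le Ks/10$. Suppose that a test has $\mathbb P(\tau\le n)\le0.3$ when all sources are drawn independently from $\Pi'$. Then its worst-case time $\bar T$, as defined in Appendix D, is at least $0.4n$.

*Proof.* In the reference experiment, all sources come from $\Pi'$. In the planted experiment, a uniformly chosen source comes from $\Pi$ instead. Use the same seed and the same data for all other sources. Couple the first $s$ pairs of the chosen source so that they agree with probability at least $0.9$.

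In the reference experiment, at most $n/s\le K/10$ sources receive more than $s$ queries by time $n$. That experiment is independent of the chosen index, so the chosen source is among them with probability at most $0.1$. Hence the planted experiment has $\tau>n$ with probability at least $0.7-0.1-0.1=0.5$. With probability at least $0.4$, the planted source also has $\mathrm{TV}\ge D$. ∎

**Lemma 8 (The rate function).**

(a) $\Psi(m_*(B))\asymp B$.

(b) For $D\le1$, $\Psi(d)\le t_0(b)$ and $\Psi(t_0(b))\le2t_0(b)$.

(c) $\Phi$ is nondecreasing in $b$. For all $D>0$ and $c\ge1$,
$$\Phi(d,D,cb)\le c\,\Phi(d,D,b),\qquad c\,\Phi(d,D,b)\le\Phi(d,D/c,b)\le c^2\,\Phi(d,D,b).$$
As a function of $M$, $B$ satisfies $c^{1/2}B(M)\le B(cM)\le c^{2/3}B(M)$.

*Proof.* (a) Put $x_1=b/K^2$ and $x_2=b/(KM^{1/3})$. Then
$$\frac{B_1}{KM^{2/3}}=\Big(\frac{x_1}{\operatorname{Log}x_1}\Big)^{1/3},\qquad\frac{B_2}{KM^{2/3}}=\Big(\frac{x_2}{\operatorname{Log}x_2}\Big)^{1/2}.$$
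Hence $m_*(B_i)\asymp(B_i/K)\operatorname{Log}x_i$. Substituting gives
$$M\sqrt{b/m_*(B_1)}\asymp B_1,\qquad Mb/m_*(B_2)\asymp B_2.$$
Since $m_*$ is increasing, $\Psi(m_*(B))\lesssim B_1+B_2$. The term belonging to the larger $B_i$ gives the reverse bound.

(b) We have $\Psi(d)=(b+\sqrt{db})/D^2$, $t_0(b)^2\ge Mb$ and $t_0(b)^3\ge M^2b$.

(c) The function $\operatorname{Log}$ is increasing, concave and positive at $0$. Therefore
$$\operatorname{Log}x\le\operatorname{Log}(cx)\le c\operatorname{Log}x\qquad(c\ge1).\tag{13}$$
Apply this to each term of (2). ∎
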